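# Double Spatial Regression When the Treatment Has Little or No Non-Spatial Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environmental exposures are often almost entirely determined by location, yet the theory of two-stage adjustments for spatial confounding requires the treatment to have independent non-spatial variation, a nugget, of fixed size. We ask how large the nugget must be for the confidence intervals of Double Spatial Regression (DSR) to be valid. For a Matérn treatment with covariance parameters fitted by maximum likelihood, we show that no nugget is needed. The residual-on-residual form of DSR has asymptotically exact coverage, uniformly down to a nugget of zero. The confounder may depend arbitrarily on the treatment, provided its Sobolev smoothness exceeds half the dimension. This threshold cannot be lowered, and when the interval shrinks, the exponent of its length is optimal. In the design originally used to evaluate DSR, the coverage of the spatial linear mixed model tends to zero once the nugget falls below an explicit power of the sample size. Below a second power, the recommended form of DSR becomes conservative, because its variance estimate absorbs the mixed model's bias.

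## 1. Introduction

An unmeasured variable with spatial structure can bias a regression on point-referenced data even when the model contains a spatial random effect (Paciorek, 2010). Two-stage methods address this by removing an estimated spatial trend from the treatment. They include geoadditive structural equation modeling (Thaden and Kneib, 2018), Spatial+ (Dupont et al., 2022), and the Double Spatial Regression (DSR) of Wiecha, Hoppin and Reich (2024), hereafter WHR. DSR applies the estimators of Robinson (1988) and Chernozhukov et al. (2018), with trends estimated by cross-fitted Kriging.

WHR's theorem assumes that the non-spatial variance of the treatment is bounded away from zero. Their main simulations are far from that regime. The nugget is 1% of the spatial variance and $n=1000$, so the sample contains ten observations' worth of unconfounded variation. This is the setting in which DSR greatly outperformed the spatial linear mixed model (LMM). Exposures such as modeled pollution surfaces may have no nugget at all. How much non-spatial variation does DSR need?

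Earlier work treats the two extremes separately. With a fixed nugget, Gilbert et al. (2024) proved that generalized least squares (GLS) is consistent, and Rice (1986) showed that the bias of the analogous spline estimator can dominate its standard error. Without a nugget, Datta and Stein (2025) characterized when the slope between two Gaussian fields is consistently estimable, and Huang (2026) obtained minimax rates in a spectral observation model. Their positive results assume that confounding fades at high frequencies, and they concern estimation. We know of no coverage guarantee that is uniform in the nugget. The usual double machine learning argument does not supply one, since the standardized remainder is divided by the vanishing residual standard deviation.

We show that DSR with the residual-on-residual score needs no nugget (Theorem 1), and that this result is sharp in two respects (Theorem 2). The reason is that Kriging residuals on random folds resemble white noise, even when they consist entirely of interpolation error. They are therefore nearly orthogonal to all smooth functions at once. Theorem 1 also allows treatment trends of any positive smoothness, where WHR require more than half the dimension, and it does not require consistent covariance parameters. The price is a Gaussian model for the treatment. We then describe the form of DSR that WHR recommend (Theorem 3), and locate the nugget sizes at which it and the LMM change behavior (Theorem 4). Proofs are in the Supplementary Materials.

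## 2. Double Spatial Regression with an arbitrary nugget

### 2.1 Model and notation

At locations $\mathbf S_1,\dots,\mathbf S_n\in[0,1]^d$ we observe a response and a scalar treatment,

$$Y_i=\beta_0A_i+g_0(\mathbf S_i)+U_i, \tag{1}$$

$$A_i=m_0(\mathbf S_i)+V_i. \tag{2}$$

Here $m_0$ is a centered Gaussian field with covariance $\omega^2C_{\gamma,\tau}$, where

$$C_{\gamma,\tau}(x,x')=\frac{2^{1-\tau}}{\Gamma(\tau)}z^\tau K_\tau(z),\qquad z=\frac{\sqrt{2\tau}\,|x-x'|}{\gamma},$$

is the Matérn correlation. The $V_i$ are independent $N(0,\sigma^2)$ variables, independent of $m_0$. The parameter $\theta=(\omega,\gamma,\tau,\sigma^2)$ lies in

$$\Theta=[a^{-1},a]^2\times[\tau_-,\tau_+]\times[0,a]$$

for fixed $a\ge1$ and $0<\tau_-\le\tau_+$, so a zero nugget is allowed. Let $\Theta_+=\{\theta\in\Theta:\sigma^2\ge a^{-1}\}$. Write $\Sigma_\theta$ for the covariance of $\mathbf A$ given the locations and $\phi_\theta$ for the $N(0,\Sigma_\theta)$ density. The true parameter is $\theta_0$. Define the *effective nugget*

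$$s_\theta^2=\sigma^2+n^{-2\tau/d},\qquad s=s_{\theta_0}.$$

The sample is split completely at random into $K\ge2$ folds of equal size. The indices in fold $k$ are $\mathbf k$ and the others are $\mathbf k^C$. We call the locations and folds the *design*. The $L_2$ Sobolev space of order $\alpha$ on $\mathbb R^d$ is $H^\alpha$.

### 2.2 The estimators

Let $W_\theta$ be the matrix of cross-fitted Kriging:

$$(W_\theta \mathbf y)_{\mathbf k}=\Sigma_\theta[\mathbf k,\mathbf k^C]\,\Sigma_\theta[\mathbf k^C,\mathbf k^C]^{-1}\mathbf y_{\mathbf k^C}.$$

Given $\hat\theta$, put $\hat{\mathbf A}=W_{\hat\theta}\mathbf A$ and $\hat{\mathbf V}=\mathbf A-\hat{\mathbf A}$. The response is Kriged on fold $k$ with working parameter $\hat\eta_k$. Let $\hat W$ be the matrix whose rows in $\mathbf k$ are those of $W_{\hat\eta_k}$.

The residual-on-residual estimator is

$$\hat\beta_{T}=\frac{\hat{\mathbf V}^T(\mathbf Y-\hat W\mathbf Y)}{\|\hat{\mathbf V}\|^2},\qquad \mathrm{se}_T^2=\frac{\sum_i\hat V_i^2\hat U_i^2}{\|\hat{\mathbf V}\|^4},\qquad \hat{\mathbf U}=\mathbf Y-\hat W\mathbf Y-\hat\beta_T\hat{\mathbf V}. \tag{3}$$

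This is WHR's "theoretical DSR" (TDSR), with Matérn Kriging. The estimator they recommend uses pilot slopes $\tilde\beta_k$ and $\hat{\mathbf g}_{\mathbf k}=\{\hat W(\mathbf Y-\tilde\beta_k\mathbf A)\}_{\mathbf k}$:

$$\hat\beta_{D}=\frac{\hat{\mathbf V}^T(\mathbf Y-\hat{\mathbf g})}{\hat{\mathbf V}^T\mathbf A},\qquad \mathrm{se}_D^2=\frac{\sum_i\hat V_i^2(Y_i-\hat g_i-\hat\beta_DA_i)^2}{(\hat{\mathbf V}^T\mathbf A)^2}. \tag{4}$$

### 2.3 Regularity conditions

The quantities $d,K,a,\tau_\pm,\alpha$ and the law $P_S$ of the locations are fixed. Everything else, including $\theta_0$, may change with $n$.

- **A1)** The locations are i.i.d. with a density between $a^{-1}$ and $a$, and are independent of the folds.
- **A2)** Given the design, $\mathbf A$ follows (2) with $\theta_0\in\Theta$. More generally, it may have any density $p_A$ with $\mathrm{KL}(p_A\|\phi_{\theta_0})\le n^{o(1)}$.
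- **A3)** $\beta_0=O(1)$, and $\|g_0\|_{H^\alpha}=O_P(1)$ for some $\alpha>d/2$. The function $g_0$ may be random, with any dependence on $\mathbf A$ and the design.
- **A4)** Conditionally on a $\sigma$-field $\mathcal F$ containing the design, $\mathbf A$ and $g_0$, the $U_i$ are independent, have variances at least $a^{-1}$, and satisfy $E(e^{uU_i}\mid\mathcal F)\le e^{au^2/2}$ for all real $u$.
- **A5)** $\hat\theta\in\Theta$ depends only on $\mathbf A$ and the design, and $\phi_{\hat\theta}(\mathbf A)\ge\phi_{\theta_0}(\mathbf A)$. The $\hat\eta_k\in\Theta_+$ may depend on the data in any way.

The general form of A2 permits an unknown intercept or an added trend of bounded $H^{\tau_0+d/2}$ norm. A5 holds for the maximum likelihood estimate over $\Theta$, and for $\theta_0$ itself.

### 2.4 Main results

**Theorem 1.** *Under A1–A5,*

$$\frac{\hat\beta_T-\beta_0}{\mathrm{se}_T}\xrightarrow{D}N(0,1),\qquad \mathrm{se}_T=\frac{n^{o_P(1)}}{\{n\sigma_0^2+n^{1-2\tau_0/d}\}^{1/2}}.$$

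Because the sequence $\theta_0$ is arbitrary, the convergence is uniform over $\Theta$. For a planar treatment with exponential covariance and no nugget, the interval has exact limiting coverage and length $n^{-1/4+o_P(1)}$. For a smooth treatment with no nugget, it keeps its coverage by becoming wide.

The next result shows that neither the length nor A3 can be materially improved. Let $P^0$ be the model with $\beta_0=0$ and $g_0=0$.

**Theorem 2.** *Assume A1 and (2), and let the $U_i$ be standard normal and independent of everything else.*

*(a) For every $\epsilon>0$ there is an $\alpha>d/2$ with the following property. Any interval with limiting coverage at least $0.95$ along all sequences $(\beta_0,g_0)$ satisfying A3 has length at least $n^{-\epsilon}\min\{1,(ns^2)^{-1/2}\}$ with $P^0$-probability at least $0.9-o(1)$. This holds even if $\theta_0$ is known.*

*(b) Let $0\le\alpha<d/2$, fix $\theta_0$ with $\sigma_0=0$ and $\tau_0<d/2$, and assume A5. There are slopes $\beta_0\to0$ and confounders $g_0$, depending only on $m_0$ and with $\|g_0\|_{H^\alpha}=o_P(1)$, along which the coverage of (3) tends to zero.*

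We next compare the two forms of DSR.

**Theorem 3.** *Assume A1–A5. Suppose that for some $\epsilon>0$,*

$$\sigma_0^2\ge\epsilon\max(n^{-1},n^{\epsilon-2\tau_-/d}),\qquad \tilde\beta_k=\tilde\beta+O_P(n^{-\epsilon})\ \text{ for all }k,$$

*where $\tilde\beta=O_P(1)$. Then $\hat\beta_D=\hat\beta_T+o_P(\mathrm{se}_T)$ and*

$$\frac{\mathrm{se}_D^2}{\mathrm{se}_T^2}=\{1+o_P(1)\}\left\{1+(\hat\beta_T-\tilde\beta)^2\,\frac{\sum_i\hat V_i^2\hat A_i^2}{\sum_i\hat V_i^2\hat U_i^2}\right\}. \tag{5}$$

The pilot need not be consistent. The interval from (4) has at least nominal limiting coverage, but it widens whenever DSR makes a non-negligible correction to its pilot.

## 3. Large-sample analysis of the simulation design

### 3.1 Data generating process

When the treatment and confounder share a correlation function, WHR's design is

$$g_0=\rho\,m_0+(1-\rho^2)^{1/2}m_0',$$

where $m_0'$ is an independent copy of $m_0$, $\omega_0=1$, and the $U_i$ are independent standard normal. Fix $0<|\rho|\le1$, $\gamma$ and $\tau>d/2$, and let $\sigma_0^2=\mu n^{-t}$ with $\mu>0$ and $0\le t\le\infty$. The value $t=\infty$ means no nugget.

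All methods are given the true covariance parameters, so $\hat\theta=\theta_0$ and $\hat\eta_k=(1,\gamma,\tau,1)$. The LMM is GLS with covariance $C_{\gamma,\tau}(\mathbf S,\mathbf S)+I$ and its model-based standard error. As in WHR, $\tilde\beta_k$ is the LMM estimate from $\mathbf k^C$.

### 3.2 Results

**Theorem 4.** *Assume A1, and let $t_1=(2\tau-d)/(2\tau+d)$ and $t_2=2\tau/(2\tau+d)$. The nominal 95% intervals have the following limiting coverage.*

| Nugget exponent | LMM | DSR (4) | TDSR (3) |
|---|---|---|---|
| $0\le t<t_1$ | 0.95 | 0.95 | 0.95 |
| $t_1<t<t_2$ | 0 | 0.95 | 0.95 |
| $t_2<t\le1$ | 0 | above 0.95 | 0.95 |
| $1<t\le\infty$ | 0 | not treated | 0.95 |

*For $t>t_2$ the LMM estimate converges to $\beta_0+\rho$. For $t_2<t\le1$,*

$$\frac{\hat\beta_D-\beta_0}{\mathrm{se}_D}\xrightarrow{D}\frac{Z}{\{1+(Z/\sqrt{\mu_*}-\rho)^2\int m_0^2\,dP_S\}^{1/2}}, \tag{6}$$

*where $\mu_*=\lim n\sigma_0^2\in(0,\infty]$ and $Z$ is standard normal and independent of $m_0$.*

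For $\tau=1.5$ in the plane, the LMM needs a nugget of order at least $n^{-1/5+o(1)}$, while TDSR needs none.

WHR's smooth scenario uses a different kernel, but it shows the pattern of the third row (their Table S4). With $\rho=0.5$, the LMM has bias 0.434 and coverage 0.065. The recommended DSR has coverage 0.963 and mean length 1.458, against 0.938 and 1.174 for Matérn TDSR. With a unit nugget the two lengths are 0.123 and 0.124 (their Table S9).

## 4. Discussion

For a Gaussian Matérn treatment, non-spatial variation governs the length of the TDSR interval but not its limiting coverage. Variation finer than the spacing of the sites does the same work as a nugget of size $n^{-2\tau/d}$. Random folds matter here, because the proof uses the fact that every small region contains sites from every fold. Formula (5) also gives a reason to report (3) when DSR and the LMM disagree substantially.

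The results have several limitations. They concern one treatment without covariates, and a compact parameter space. Kriging is exact, and the treatment parameters are fitted once to the whole treatment vector, whereas WHR fit an approximate likelihood on each training set. Convergence can be slow: WHR's scenario with both fields of smoothness 1.5 satisfies A1–A4, yet has coverage near 0.63 at $n=1000$. The boundary $\alpha=d/2$, and the behavior of (4) when $n\sigma_0^2\to0$, remain open.

## Supplementary Materials

### S1. Preliminary results

Throughout, $n$ is large, $c$ and $C$ are positive constants that may change between lines, and $\ell$ is a fixed power of $\log n$. None depends on $\theta$ or $\eta$. We write $X\prec Y$ if $P(|X|>n^\delta Y)\to0$ for every $\delta>0$. Matrix norms are operator norms unless marked $F$ for Frobenius. Under $P_\theta$ the design is fixed and $\mathbf A=m(\mathbf S)+\mathbf V$ follows (2) with parameter $\theta$.

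**Matérn facts.** The spectral density satisfies $F_\theta(\xi)\asymp(1+|\xi|)^{-2\tau-d}$ uniformly on $\Theta$ (Stein, 1999). The reproducing kernel norm $\|\cdot\|_\theta$ is thus uniformly equivalent to that of $H^{\tau+d/2}$. For any vector $v$,

$$|v^Tf(\mathbf S)|^2\le\|f\|_\theta^2\,\mathrm{Var}_\theta\{v^Tm(\mathbf S)\}. \tag{S1}$$

We use two kinds of test function. A smooth bump $b$ of height one, rescaled to radius $r\le1$, has $\|b\|_\theta^2\le Cr^{-2\tau}$. Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]^d$. Then $f_\xi(x)=\chi(x)e^{\mathrm i\xi^Tx}$ has $\|f_\xi\|_{H^u}\le C(1+|\xi|)^u$ for bounded $u\ge0$. Consequently, a centered stationary field $Z$ with spectral density $F$ satisfies

$$E\|\chi Z\|_{H^\alpha}^2\le C\int(1+|\xi|)^{2\alpha}F(\xi)\,d\xi. \tag{S2}$$

**Gaussian tails.** For a centered Gaussian vector $X$ with covariance $\Xi$,

$$P(\|X\|^2>u\operatorname{tr}\Xi)\le2e^{-u/4},\qquad P\left(\|X\|^2<\tfrac12\operatorname{tr}\Xi\right)\le e^{-\operatorname{tr}\Xi/(16\|\Xi\|)}. \tag{S3}$$

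A mean-zero Gaussian quadratic form exceeds $u$ standard deviations in absolute value with probability at most $Ce^{-cu}$. These are standard weighted chi-squared bounds; see Laurent and Massart (2000, Lemma 1).

**The design.** Fix an integer $q\ge d+2\tau_++1$. Call $h=2^{-j}\le1$ *admissible* if $M=nh^d\ge\log^2n$, and put $\delta_M=C(\log n/M)^{1/2}$. The following hold with probability tending to one.

- **D1.** For every admissible $h$, dyadic cube $Q$ of side $h$, fold $k$ and polynomial $\pi$ of degree below $q$, the sum of $\pi(\mathbf S_i)^2$ over the fold-$k$ sites in $Q$ is within a factor $1\pm\delta_M$ of $(n/K)\int_Q\pi^2dP_S$.
- **D2.** At least half the sites of each fold have no other site within distance $n^{-1/d}/\log n$. No two sites are within distance $n^{-3}$.

For D1, apply Bernstein's inequality to the Gram matrix entries of the monomials rescaled to $Q$. The expected Gram matrix has eigenvalues of order $M$, and there are at most $2n$ cubes. D2 follows from Markov's inequality. From now on the design satisfies D1 and D2.

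Define

$$\Gamma_{\theta k}=\mathrm{Cov}_\theta(\mathbf A_{\mathbf k}\mid\mathbf A_{\mathbf k^C}),\qquad e_{\theta i}=E_\theta\{m(\mathbf S_i)-(W_\theta\mathbf A)_i\}^2,\qquad \kappa=\frac K{K-1}.$$

The first lemma makes precise the resemblance of Kriging residuals to white noise. It uses local polynomial reproduction (Wendland, 2005) and the bump argument for local nondeterminism (Pitt, 1978).

**Lemma 1.** *For all $\theta\in\Theta$, all $k$ and $i$, and all admissible $h$:*

*(a) $\|\Gamma_{\theta k}\|\le\kappa\sigma^2(1+C\delta_M)+CMh^{2\tau}$. In particular, $\|\Gamma_{\theta k}\|\le\ell s_\theta^2$.*

*(b) $e_{\theta i}\le C(\sigma^2/M+h^{2\tau})$. In particular, $e_{\theta i}\le Cn^{-c}$.*

*(c) $\operatorname{tr}\Gamma_{\theta k}\ge ns_\theta^2/\ell$ and $\|\Sigma_\theta^{-1}\|\le n^C$.*

*(d) There is an $(n/K)\times n$ matrix $L$, depending only on the design, such that $\mathrm{Cov}_\theta(L\mathbf A)$ has norm at most $\ell s_\theta^2$ and trace at least $ns_\theta^2/\ell$.*

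*Proof.* **Step 1.** Suppose that each cube $Q$ of side $h$ carries a signed measure $\nu_Q$, of total variation $|\nu_Q|$, which annihilates polynomials of degree below $q$. We claim that

$$\mathrm{Var}_\theta\Big(\sum_Q\int m\,d\nu_Q\Big)\le Ch^{2\tau}\sum_Q|\nu_Q|^2. \tag{S4}$$

The integral representation of $K_\tau$ gives $C_{\gamma,\tau}(x,x')=E\exp(-|x-x'|^2/\lambda^2)$, where $\tau\lambda^2/(2\gamma^2)$ is gamma distributed with shape $\tau$. The density of $\lambda$ at $r$ is at most $Cr^{2\tau-1}$. Taylor expansion in $x$ when $\lambda\ge h$, and the trivial bound otherwise, give

$$\Big|\iint e^{-|x-x'|^2/\lambda^2}d\nu_Q\,d\nu_{Q'}\Big|\le C|\nu_Q||\nu_{Q'}|\min(1,h/\lambda)^q\,e^{-\mathrm{dist}(Q,Q')^2/(2\lambda^2)}.$$

The last factor sums over $Q'$ to at most $C\max(1,\lambda/h)^d$. Since $2|\nu_Q||\nu_{Q'}|\le|\nu_Q|^2+|\nu_{Q'}|^2$, the variance is at most $C\,E\{\min(1,h/\lambda)^{q-d}\}\sum_Q|\nu_Q|^2$. The expectation is at most $Ch^{2\tau}$ because $q-d\ge2\tau+1$. This proves (S4).

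**Step 2.** Within each $Q$, predict the fold-$k$ observations by the least squares polynomial of degree below $q$ fitted to the other folds. Let $B_Q$ be the matrix of prediction weights. Its squared norm is the largest ratio of a polynomial's sum of squares on the fold-$k$ sites to its sum of squares on the other sites. By D1,

$$\|B_Q\|^2\le\frac{1+C\delta_M}{K-1}.$$

D1 also shows that $Q$ contains at most $CM$ sites and that each row of $B_Q$ has squared length at most $C/M$.

For a vector $v$ indexed by $\mathbf k$, let $\nu_Q$ put masses $v_Q$ on the fold-$k$ sites in $Q$ and $-B_Q^Tv_Q$ on the other sites. It annihilates polynomials of degree below $q$. Its squared masses sum to at most $\kappa(1+C\delta_M)\|v_Q\|^2$, so $|\nu_Q|^2\le CM\|v_Q\|^2$. By (S4), the covariance of the polynomial prediction residuals obeys the bound in (a). That covariance dominates $\Gamma_{\theta k}$ because Kriging is optimal. Taking the smallest admissible $h$ completes (a).

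If $v$ is a coordinate vector, then $|\nu_Q|\le C$, and the training nuggets contribute variance at most $C\sigma^2/M$. This proves the first claim of (b). The second follows with $h\asymp n^{-1/(2d)}$.

**Step 3.** If no other site is within distance $r\le1$ of $\mathbf S_i$, then (S1) with a bump at $\mathbf S_i$ gives

$$1/(\Sigma_\theta^{-1})_{ii}=\mathrm{Var}_\theta(A_i\mid A_j,\ j\ne i)\ge\sigma^2+cr^{2\tau}.$$

Conditioning on fewer observations increases the variance, so D2 gives both parts of (c). For (d), let $L\mathbf A$ be the polynomial prediction residuals on fold 1 at the smallest admissible $h$. ∎

**Lemma 2.** *Fix $\tau_*>0$, and let $Z$ be a centered stationary field with spectral density at most $C(1+|\xi|)^{-2\tau_*-d}$. Uniformly in $\eta\in\Theta_+$,*

$$\|W_\eta\|_F^2+E\|(I-W_\eta)Z(\mathbf S)\|^2\le Cn^{1-c}.$$

*Proof.* Let $\sigma_\eta^2\ge a^{-1}$ be the working nugget. By Lemma 1(b),

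$$\int\|(I-W_\eta)f_\xi(\mathbf S)\|^2F_\eta(\xi)\,d\xi+\sigma_\eta^2\|W_\eta\|_F^2=\sum_ie_{\eta i}\le Cn^{1-c}.$$

This bounds the first term. The fold-$k$ rows $W_{\eta\mathbf k}$ satisfy $\sigma_\eta^2W_{\eta\mathbf k}W_{\eta\mathbf k}^T\preceq\Gamma_{\eta k}$, so $\|W_\eta\|\le\ell$ by Lemma 1(a).

Split the spectral integral for $Z$ at $|\xi|=R\ge1$. Below $R$ its density is at most $CR^{2\tau_+}F_\eta$, so that part is at most $CR^{2\tau_+}n^{1-c}$. The part above $R$ is at most $\ell nR^{-2\tau_*}$. Take $R$ to be a small power of $n$. ∎

Let $\Theta_n$ be the union of grids of $\Theta$ and $\Theta_+$ with mesh $e^{-\log^2n}$, so that $|\Theta_n|\le e^{C\log^2n}$. Let $\bar\theta$ be the grid point nearest to $\hat\theta$. The next lemma lets us compute as if the fitted parameter were true. It is a likelihood ratio union bound of the kind used by Barron and Cover (1991).

**Lemma 3.** *Suppose that sets $\mathcal B_\theta\subset\mathbb R^n$ satisfy $P_\theta(\mathbf A\in\mathcal B_\theta)\le e^{-n^\delta}$ for all $\theta\in\Theta$ and some $\delta>0$. Under A2 and A5, $P(\mathbf A\in\mathcal B_{\theta_0})\to0$ and $P(\mathbf A\in\mathcal B_{\bar\theta})\to0$.*

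*Proof.* The positive part of $\log(p_A/\phi_{\theta_0})(\mathbf A)$ has mean at most $\mathrm{KL}(p_A\|\phi_{\theta_0})+1$. Hence $p_A(\mathbf A)\le e^{n^{\delta/2}}\phi_{\theta_0}(\mathbf A)$ with probability tending to one. This proves the first claim. Together with (S3), it also gives $P(\|\mathbf A\|\le n)\to1$.

The derivatives of $F_\theta$ in $\theta$ have uniformly bounded integrals, so the entries of $\Sigma_\theta$ are uniformly Lipschitz. By Lemma 1(c), $W_\theta$ and $\log\phi_\theta(\mathbf A)$ are $n^C$-Lipschitz when $\|\mathbf A\|\le n$. By A5, therefore, $p_A(\mathbf A)\le2e^{n^{\delta/2}}\phi_{\bar\theta}(\mathbf A)$ on an event $\mathcal E$ of probability tending to one. Summing over the possible values of $\bar\theta$,

$$P(\mathcal E,\ \mathbf A\in\mathcal B_{\bar\theta})\le2e^{n^{\delta/2}}\sum_{\theta\in\Theta_n}P_\theta(\mathbf A\in\mathcal B_\theta)\to0.\qquad∎$$

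Rounding $\hat\theta$ and $\hat\eta_k$ to the grid changes the Kriging matrices by less than any power of $n^{-1}$. The data vectors have norm at most $n$ with probability tending to one, and $s\ge n^{-C}$. Rounding therefore affects none of the bounds below, and we treat $\hat\theta$ and $\hat\eta_k$ as grid points.

### S2. Proof of Theorem 1

Write $\mathbf V^\theta=(I-W_\theta)\mathbf A$. Under $P_\theta$, the vector $\mathbf V^\theta_{\mathbf k}$ is $N(0,\Gamma_{\theta k})$ and is independent of $\mathbf A_{\mathbf k^C}$.

We use (S3) with $u=n^\delta$ for arbitrary $\delta>0$. Its failure probability survives a union bound over $i$, $k$ and the grid values of $\eta$. By Lemma 3, any bound obtained this way under $P_\theta$ holds at $\hat\theta$, simultaneously in $\eta$. We call this *transferring* the bound.

**Step 1. Size of the residuals.** By Lemma 1(d) and (S3), $\|L\mathbf A\|^2=n^{o_P(1)}ns_\theta^2$ at both $\theta=\theta_0$ and $\theta=\hat\theta$. Thus $s_{\hat\theta}=n^{o_P(1)}s$. Transferring the bounds given by Lemma 1(a) and (c), we obtain

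$$\max_i|\hat V_i|\prec s,\qquad \|\hat{\mathbf V}\|^2=n^{o_P(1)}ns^2. \tag{S5}$$

The weights $w_i=\hat V_i^2/\|\hat{\mathbf V}\|^2$ therefore satisfy $\max_iw_i\prec n^{-1}$.

**Step 2. The remainders.** We have

$$\mathbf Y-\hat W\mathbf Y=\beta_0\hat{\mathbf V}+\mathbf U+\mathbf r_1-\mathbf r_2+\beta_0\mathbf r_3, \tag{S6}$$

where $\mathbf r_1=(I-\hat W)g_0(\mathbf S)$, $\mathbf r_2=\hat W\mathbf U$ and $\mathbf r_3=(W_{\hat\theta}-\hat W)\mathbf A$. Call a vector $\mathbf r$ *negligible* if

$$\|\mathbf r\|\prec n^{1/2-c}\quad\text{and}\quad\hat{\mathbf V}_{\mathbf k}^T\mathbf r_{\mathbf k}\prec sn^{1/2-c}\ \text{ for every }k.$$

We show that all three remainders are negligible.

*The confounder.* Let $G$ be the Matérn correlation matrix of the sites with range one and smoothness $\alpha-d/2>0$. By (S1), $g_0(\mathbf S)=G^{1/2}z$ for a vector with $\|z\|\le C\|g_0\|_{H^\alpha}$. Put $H_{\eta k}=(I-W_\eta)_{\mathbf k}G^{1/2}$. Lemma 2 gives $\|H_{\eta k}\|_F^2\le Cn^{1-c}$, which bounds $\|\mathbf r_1\|$. Moreover,

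$$|\hat{\mathbf V}_{\mathbf k}^T\mathbf r_{1\mathbf k}|\le\|z\|\,\|H_{\hat\eta_kk}^T\hat{\mathbf V}_{\mathbf k}\|,\qquad E_\theta\|H_{\eta k}^T\mathbf V^\theta_{\mathbf k}\|^2\le\|\Gamma_{\theta k}\|\,\|H_{\eta k}\|_F^2\le\ell s_\theta^2n^{1-c}.$$

Transferring the last bound shows that $\mathbf r_1$ is negligible. Only the norm of $g_0$ was used, so its dependence on $\mathbf A$ is irrelevant.

*The response noise.* In the same way, $\max_\eta\|W_{\eta\mathbf k}^T\hat{\mathbf V}_{\mathbf k}\|\prec sn^{1/2-c}$. Given $\mathcal F$, each entry of $W_\eta\mathbf U$ and each $\hat{\mathbf V}_{\mathbf k}^TW_{\eta\mathbf k}\mathbf U$ is a linear form in $\mathbf U$ with fixed coefficients. By A4 and a union bound, all these forms are simultaneously $\prec$ the lengths of their coefficient vectors. Lemma 2 then shows that $\mathbf r_2$ is negligible.

*The treatment.* Let $X=(W_\theta-W_\eta)\mathbf A$. Adding and subtracting $m(\mathbf S)$,

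$$E_\theta\|X\|^2\le2\sum_ie_{\theta i}+2E_\theta\|(I-W_\eta)m(\mathbf S)\|^2+2\sigma^2\|W_\eta\|_F^2\le Cn^{1-c}.$$

The subvector $X_{\mathbf k}$ is a function of $\mathbf A_{\mathbf k^C}$. Given $\mathbf A_{\mathbf k^C}$, the product $X_{\mathbf k}^T\mathbf V^\theta_{\mathbf k}$ is therefore centered Gaussian with variance at most $\ell s_\theta^2\|X\|^2$. Transferring both bounds shows that $\mathbf r_3$ is negligible.

**Step 3. Normality.** By (S5), (S6) and Step 2,

$$\|\hat{\mathbf V}\|(\hat\beta_T-\beta_0)=\hat{\mathbf V}^T\mathbf U/\|\hat{\mathbf V}\|+o_P(1).$$

Let $D^2=\sum_iw_i\mathrm{Var}(U_i\mid\mathcal F)$, which lies in $[a^{-1},a]$. The vector $\hat{\mathbf V}$ is $\mathcal F$-measurable, the $U_i$ are conditionally centered with bounded moments, and $\max_iw_i\to0$ in probability. By Lyapunov's theorem, the conditional law of $\hat{\mathbf V}^T\mathbf U/(D\|\hat{\mathbf V}\|)$ given $\mathcal F$ converges in probability to $N(0,1)$.

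**Step 4. The variance estimate.** Step 3 and (S6) give $\|\hat{\mathbf U}-\mathbf U\|\prec n^{1/2-c}$, so $\sum_iw_i(\hat U_i-U_i)^2=o_P(1)$. Chebyshev's inequality gives $\sum_iw_iU_i^2=D^2+o_P(1)$. Hence

$$\|\hat{\mathbf V}\|^2\mathrm{se}_T^2=\sum_iw_i\hat U_i^2=D^2+o_P(1).$$

With Step 3 and (S5), this proves both claims. ∎

### S3. Proof of Theorem 2

We use a two-point argument, as in Low (1997). Let $m_R$ be the part of the spectral representation of $m_0$ with $|\xi|\le R$, where $R\ge2$. Let $P^1$ be the model with $\beta_0=\Delta$ and $g_0=-\Delta\chi m_R$. Under $P^1$,

$$\mathbf Y=\Delta\{\mathbf A-m_R(\mathbf S)\}+\mathbf U,$$

whereas $\mathbf Y=\mathbf U$ under $P^0$. Conditionally on $m_0$, $\mathbf V$ and the design, these are Gaussian laws differing by a shift. Bounding the total variation distance between the laws of the data by the mean length of the shift, and applying (S2), we get

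$$\mathrm{TV}^2\le Cn\Delta^2(\sigma_0^2+R^{-2\tau_0}),\qquad E\|g_0\|_{H^\alpha}^2\le C\Delta^2(1+R^{2\alpha-2\tau_0})\log R. \tag{S7}$$

(a) Take $R=n^{1/d}$, $\alpha=d(1+\epsilon)/2$ and $\Delta=n^{-\epsilon}\min\{1,(ns^2)^{-1/2}\}$. Since $\Delta\le n^{-\epsilon-1/2+\tau_0/d}$, both bounds in (S7) tend to zero. Thus $P^1$ satisfies A3. Under $P^0$ the interval contains each of $0$ and $\Delta$ with probability at least $0.95-o(1)$, so it contains both with probability at least $0.9-o(1)$.

(b) Take $\Delta=n^{\tau_0/d-1/2+\delta}$ and $R=n^{1/d+2\delta/\tau_0}$. The first bound in (S7) is $Cn^{-2\delta}$. For small $\delta>0$, both $\Delta$ and $\Delta R^{\alpha-\tau_0}=n^{\alpha/d-1/2+O(\delta)}$ are negative powers of $n$, so the second bound also tends to zero. By Theorem 1, under $P^0$ the interval lies within $n^{\tau_0/d-1/2+o_P(1)}$ of zero and so excludes $\Delta$ with probability tending to one. The same then holds under $P^1$. ∎

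### S4. Proof of Theorem 3

**Step 1. Cancellation across folds.** We first show that

$$\hat{\mathbf V}^T\hat{\mathbf A}\prec sn^{1/2-c}. \tag{S8}$$

Since $s_{\hat\theta}=n^{o_P(1)}s$, the fitted parameter satisfies $\sigma^2\ge n^{\epsilon/2-2\tau/d}$ with probability tending to one. It suffices to work under $P_\theta$ for such $\theta$. Taking $M$ to be a small power of $n$ in Lemma 1(a) gives

$$\|\Gamma_{\theta k}\|\le\Lambda:=\kappa\sigma^2(1+n^{-c}).$$

By (S1) and the Cauchy–Schwarz inequality, every complex vector $y$ and function $\psi$ satisfy

$$y^*\Sigma_\theta^{-1}y\le\|\psi\|_\theta^2+\sigma^{-2}\|y-\psi(\mathbf S)\|^2. \tag{S9}$$

Let $f=f_\xi(\mathbf S)$, whose entries have modulus one, and let $N=\|f_\xi\|_\theta^2$. The fold-$k$ diagonal block of $\Sigma_\theta^{-1}$ is $\Gamma_{\theta k}^{-1}$. Apply (S9) with $\psi=f_\xi/K$ and with $y$ equal to $f$ on $\mathbf k$ and zero elsewhere. This gives

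$$f_{\mathbf k}^*\Gamma_{\theta k}^{-1}f_{\mathbf k}\le N+\frac n{K\kappa\sigma^2}.$$

Since $(\Lambda-x)^2\le\Lambda^2(\Lambda/x-1)$ for $0<x\le\Lambda$, it follows that

$$\|(\Lambda I-\Gamma_{\theta k})f_{\mathbf k}\|^2\le C\sigma^4(N+n^{1-c}).$$

Block inversion gives $\mathbf V^\theta_{\mathbf k}=\Gamma_{\theta k}(\Sigma_\theta^{-1}\mathbf A)_{\mathbf k}$ (Dubrule, 1983). Hence $f^*\mathbf V^\theta=y^*\Sigma_\theta^{-1}\mathbf A$, where now $y_{\mathbf k}=\Gamma_{\theta k}f_{\mathbf k}$ for every $k$. Applying (S9) with $\psi=\Lambda f_\xi$,

$$E_\theta|f^*\mathbf V^\theta|^2=y^*\Sigma_\theta^{-1}y\le C\sigma^2(N+n^{1-c}).$$

Let $\Xi=\mathrm{Cov}_\theta(\mathbf V^\theta)$, so that $\|\Xi\|\le K\Lambda$. Integrate against $F_\theta$, using the last display for $|\xi|\le R$ and the bound $n\|\Xi\|$ otherwise:

$$\operatorname{tr}[\Xi\,\mathrm{Cov}_\theta\{m(\mathbf S)\}]\le C\sigma^2(R^{2\tau_++d}+n^{1-c}+nR^{-2\tau_-}).$$

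This is at most $C\sigma^2n^{1-c}$ when $R$ is a small power of $n$. Also

$$\mathrm{Cov}_\theta(W_\theta\mathbf A)\preceq2\,\mathrm{Cov}_\theta\{m(\mathbf S)\}+2\,\mathrm{Cov}_\theta\{m(\mathbf S)-W_\theta\mathbf A\},$$

and the last covariance has trace at most $Cn^{1-c}$ by Lemma 1(b). The quadratic form $(\mathbf V^\theta)^TW_\theta\mathbf A$ has mean zero, and its variance is at most

$$2\operatorname{tr}\{\Xi\,\mathrm{Cov}_\theta(W_\theta\mathbf A)\}\le C\sigma^2n^{1-c}.$$

Its exponential tail bound and Lemma 3 give (S8).

**Step 2. The point estimates.** The entries of $W_\theta\mathbf A$ have variance at most $\omega^2$, and those in fold $k$ are functions of $\mathbf A_{\mathbf k^C}$. As in the treatment of $\mathbf r_3$, it follows that $\max_i|\hat A_i|\prec1$ and $\hat{\mathbf V}_{\mathbf k}^T\hat{\mathbf A}_{\mathbf k}\prec s\sqrt n$. Therefore

$$\mathbf Y-\hat{\mathbf g}=\mathbf Y-\hat W\mathbf Y+\tilde\beta\hat{\mathbf A}+\mathbf r_4,\qquad \mathbf r_{4\mathbf k}=(\tilde\beta_k-\tilde\beta)\hat{\mathbf A}_{\mathbf k}-\tilde\beta_k\mathbf r_{3\mathbf k},$$

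with $\mathbf r_4$ negligible. Because $ns^2\ge\epsilon$, Theorem 1 gives $\hat\beta_T\prec1$, and (S5) and (S8) give $\hat{\mathbf V}^T\mathbf A=\{1+o_P(1)\}\|\hat{\mathbf V}\|^2$. Moreover,

$$\hat{\mathbf V}^T\mathbf A\,(\hat\beta_D-\hat\beta_T)=(\tilde\beta-\hat\beta_T)\hat{\mathbf V}^T\hat{\mathbf A}+\hat{\mathbf V}^T\mathbf r_4\prec sn^{1/2-c}.$$

Thus $\hat\beta_D-\hat\beta_T\prec n^{-c}(ns^2)^{-1/2}$, which is $o_P(\mathrm{se}_T)$.

**Step 3. The variance estimates.** The residuals in (4) are

$$\hat{\mathbf U}+(\tilde\beta-\hat\beta_T)\hat{\mathbf A}+\mathbf r_4-(\hat\beta_D-\hat\beta_T)\mathbf A=\mathbf U+(\tilde\beta-\hat\beta_T)\hat{\mathbf A}+\mathbf r_5,$$

with $\|\mathbf r_5\|\prec n^{1/2-c}$. Conditioning on $\mathcal F$ gives $\sum_iw_i\hat A_iU_i\prec n^{-1/2}$. The $w$-weighted mean square of these residuals is therefore

$$D^2+(\tilde\beta-\hat\beta_T)^2\sum_iw_i\hat A_i^2+o_P(1).$$

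Dividing by $\sum_iw_i\hat U_i^2=D^2+o_P(1)$ gives (5). ∎

### S5. Proof of Theorem 4

Take $\tau_-=\tau_+=\tau$ and $a$ large. By (S2), $\chi g_0$ satisfies A3 for $d/2<\alpha<\tau$. Theorem 1 gives the last column of the table.

**Step 1. Degrees of freedom.** Let $\lambda_j$ be the eigenvalues of $C_{\gamma,\tau}(\mathbf S,\mathbf S)$, and put

$$J=\sum_j\frac{\lambda_j}{1+\lambda_j}=\sum_i\mathrm{Var}\{g_0(\mathbf S_i)\mid g_0(\mathbf S)+\mathbf U\}.$$

Take $h\asymp n^{-1/(2\tau+d)}$. By Lemma 1(b), each conditional variance is at most $Ch^{2\tau}$. For the reverse bound, let $b$ be a bump of radius $h$ at $\mathbf S_i$. For any weights $v$, (S1) and the Cauchy–Schwarz inequality give

$$1=b(\mathbf S_i)^2\le\{\|b\|_{\theta_0}^2+\|b(\mathbf S)\|^2\}\,\big[\mathrm{Var}\{g_0(\mathbf S_i)-v^Tg_0(\mathbf S)\}+\|v\|^2\big].$$

The first factor is at most $C(h^{-2\tau}+nh^d)\le Ch^{-2\tau}$. Hence $J\asymp n^{d/(2\tau+d)}$. The same order holds on each training set: the upper bound is inherited by eigenvalue interlacing, and the lower bound argument is unchanged.

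**Step 2. The LMM.** Whiten $\mathbf A$ and $g_0(\mathbf S)+\mathbf U$ by $C_{\gamma,\tau}(\mathbf S,\mathbf S)+I$ in the eigenbasis. This produces independent centered Gaussian pairs $(x_j,z_j)$ with

$$\mathrm{Var}(x_j)=\frac{\lambda_j+\sigma_0^2}{1+\lambda_j},\qquad \mathrm{Var}(z_j)=1,\qquad \mathrm{Cov}(x_j,z_j)=\frac{\rho\lambda_j}{1+\lambda_j}.$$

Put $I_n=J+\sigma_0^2(n-J)$, which tends to infinity. Then $\sum_jx_j^2=I_n+O_P(I_n^{1/2})$. The sum $\sum_jx_jz_j$ has mean $\rho J$ and variance between $I_n$ and $I_n+J$. The LMM error is therefore

$$\frac{\sum_jx_jz_j}{\sum_jx_j^2}=\frac{\rho J}{I_n}+O_P(I_n^{-1/2}), \tag{S10}$$

and its standard error is $\{1+o_P(1)\}I_n^{-1/2}$.

If $t>t_1$, then $J^2/I_n\to\infty$ and coverage tends to zero. If $t<t_1$, then $J^2/I_n\to0$, and Lyapunov's theorem gives nominal coverage because $\sum_jE|x_jz_j|^3\le CI_n$. If $t>t_2$, then $J/I_n\to1$ and the estimate converges to $\beta_0+\rho$.

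**Step 3. The recommended DSR.** Apply (S10) to each training set. The hypotheses of Theorem 3 hold with $\tilde\beta=\beta_0$ when $t<t_2$, and with $\tilde\beta=\beta_0+\rho$ when $t_2<t\le1$.

For $t\le1$, Lemma 1(b) with $M$ a small power of $n$ gives

$$E\|\hat{\mathbf V}-\mathbf V\|^2=E\|\hat{\mathbf A}-m_0(\mathbf S)\|^2\le C\sigma_0^2n^{1-c}.$$

The entries of $\hat{\mathbf V}/\sigma_0$, $\mathbf V/\sigma_0$, $\hat{\mathbf A}$ and $m_0(\mathbf S)$ are uniformly $\prec1$. We may thus replace $(\hat V_i,\hat A_i)$ by $(V_i,m_0(\mathbf S_i))$ in the sums below, and the law of large numbers gives

$$n\sigma_0^2\,\mathrm{se}_T^2\xrightarrow{P}1,\qquad \sum_iw_i\hat A_i^2\xrightarrow{P}\int m_0^2\,dP_S.$$

We may include $m_0$ in $\mathcal F$, so the normal limit $Z$ in Theorem 1 is independent of $m_0$. For $t<t_2$, the ratio (5) tends to one. For $t_2<t\le1$, we have $\hat\beta_T-\tilde\beta\to Z/\sqrt{\mu_*}-\rho$ jointly with the other limits, and (5) gives (6). The denominator in (6) exceeds one almost surely, so the limiting coverage exceeds 0.95. ∎

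## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37**, 1034–1054.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* **21**, C1–C68.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. *Mathematical Geology* **15**, 687–699.

Dupont, E., Wood, S. N., and Augustin, N. H. (2022). Spatial+: A novel approach to spatial confounding. *Biometrics* **78**, 1279–1290.

Gilbert, B., Ogburn, E. L., and Datta, A. (2024). Consistency of common spatial estimators under spatial confounding. *Biometrika*, asae070.

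Huang, X. (2026). The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28**, 1302–1338.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* **25**, 2547–2554.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science* **25**, 107–125.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana University Mathematics Journal* **27**, 309–330.

Rice, J. (1986). Convergence rates for partially splined models. *Statistics & Probability Letters* **4**, 203–208.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* **56**, 931–954.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

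Thaden, H. and Kneib, T. (2018). Structural equation models for dealing with spatial confounding. *The American Statistician* **72**, 239–252.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wiecha, N., Hoppin, J. A., and Reich, B. J. (2024). Two-stage estimators for spatial confounding with point-referenced data. arXiv:2404.09358.
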